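# TWO SEATS SUFFICE: FEW-SHOT COORDINATION BY ROLE REVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that meets a stranger learns only what its own play provokes, and with $n$ candidate partners it can take about $n$ episodes to provoke anything useful. We show that this obstacle disappears when the agent can meet the stranger on both seats of the game. In every two-player decentralised POMDP, for every class of $n$ hypotheses and every stranger, *test-time role reversal* uses $E$ episodes to produce a policy whose expected return with the stranger is at most $O(\delta^2+\log(n)/E)$ below the stranger's return with itself. Here $\delta$ is the Hellinger distance from the stranger's self-play to that of the nearest hypothesis. Self-play is never observed, the stranger may act arbitrarily away from it, and the constant is independent of the horizon and the size of the game. The rate is minimax optimal. When $\delta=0$, a variant with no simulator loses only $O(\log n)$ return in total, however long it plays. With one seat, or with observation policies fixed in advance, $\Omega(n)$ episodes are necessary.

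## 1 INTRODUCTION

Agents trained together settle on conventions, and a newcomer who does not share them can be useless to the team. Ad hoc teamwork (Stone et al., 2010) and few-shot coordination (Nekoei et al., 2023) ask the newcomer to repair this within a few episodes. The difficulty is circular. A cook who waits for an agreed signal reveals nothing until the signal is sent, and the signal is what the newcomer does not know.

The standard approach keeps a posterior over partner types and responds to it (Albrecht et al., 2016). Our starting point, test-time best response (TTBR; Anonymous, 2027), observes the stranger under a fixed policy and then trains against the posterior in a simulator. Its regret bound multiplies the conflict among types by the posterior odds left against the truth. The bound is small only if the observation happens to be informative, and its control of the odds requires a partner in the class. The authors report both limits in their experiments and leave open the design of an informative observation phase.

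Other approaches avoid the circle by assuming more. Exploration algorithms need structure, such as revealing observations (Liu et al., 2022). Imitation needs recordings of the stranger playing with its own kind (Loftin et al., 2024; Foster et al., 2024), or an expert who labels the learner's decisions (Ross et al., 2011; Lee et al., 2026). Without such help, a partner that demands a password forces exhaustive search (Goldreich et al., 2012).

Our question is this: *can a short interaction be made informative in every game, even when every hypothesis is wrong?* The answer lies in a detail of the TTBR protocol that its theory does not use: episodes are played on each available seat. A stranger that waits for a signal on one seat will send that signal from the other. Longer conventions must be learned by alternating, since each half is elicited only by a good imitation of the other. One might expect to pay for each exchange, and to be misled by how the stranger reacts to poor imitations. Both costs can be avoided.

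We contribute: (1) a learner that recovers the stranger's unseen self-play at the worst-case rate available from demonstrations, with model error measured on self-play alone (Theorem 1); (2) the resulting minimax rate for few-shot coordination (Theorem 2); (3) bounded total loss without a simulator (Theorem 3); and (4) proofs that the second seat, the recorded actions, the self-play benchmark and adaptive observation are all needed (Proposition 2, Theorem 4). Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 PRELIMINARIES

**Decentralised POMDPs.** The game has two seats, finite state, action and observation sets, and horizon $T$. A policy maps a seat's private history of observations and actions to an action distribution. A trajectory $Z$ lists the moves of chance and of the two seats, and has return $R(Z)\in[0,1]$. Simultaneous actions are listed with seat 1 first, which does not change what anyone sees.

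For a prefix $z\preceq Z$ and a policy $\alpha$ of one seat, let $\alpha(z)$ be the product of the probabilities that $\alpha$ gives to that seat's actions in $z$. The policies $\alpha,\beta$ then reach $z$ with probability

$$P^{\alpha,\beta}(z)=c(z)\,\alpha(z)\,\beta(z),\tag{1}$$

where $c$ collects the moves of chance. Their expected return is $V(\alpha,\beta)$.

**Strangers and hypotheses.** A stranger is a pair $\tau=(\tau^1,\tau^2)$, one policy per seat, and $P^\tau$ is its *self-play*. The two seats may have entirely different roles. The learner, called the ego, has a finite or countable class of pairs $\sigma_1,\sigma_2,\dots$ with prior $p$. We use the Hellinger distance, $d(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$, which satisfies $\mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$. Write

$$d(\sigma,\tau)=d(P^\sigma,P^\tau),\qquad \delta_j=d(\sigma_j,\tau),\qquad \delta=\inf_j\delta_j .$$

Even $\delta_j=0$ says nothing about histories that self-play does not reach.

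**Protocol and assumptions.** We keep the three phases of TTBR. The ego *observes* for $E$ episodes in total, *adapts* without further contact, and is *deployed*, say on seat 1. We assume:

- (A1) In each observation episode the ego chooses its seat and its policy.
- (A2) After the episode it sees the return and both private histories.
- (A3) It has a simulator for adaptation.

The stranger need not be in the class. We measure the *shortfall*

$$\mathrm{Sh}(\pi)=V(\tau^1,\tau^2)-V(\pi,\tau^2).$$

The regret against a best response is $\mathrm{Sh}(\pi)+\xi(\tau)$, where $\xi(\tau)=\max_\alpha V(\alpha,\tau^2)-V(\tau^1,\tau^2)$. Shortfall therefore equals regret whenever the stranger is a Nash equilibrium, which is what self-play training aims to produce.

## 3 METHOD: TEST-TIME ROLE REVERSAL

§3.1 explains why two seats are enough when the class is exact. §3.2 removes that assumption and is the core of the paper. §3.3 turns the learned model into a policy.

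### 3.1 WHY DOES A SECOND SEAT HELP?

Two policies per seat give four trajectory laws, and (1) ties them together.

**Lemma 1** (rectangles). *Let $D=d(P^{\alpha,\beta},P^{\alpha',\beta'})$. Then:*

*(i) $d(P^{\alpha,\beta'},P^{\alpha',\beta})=D$;*

*(ii) each of $P^{\alpha,\beta'},P^{\alpha',\beta}$ is within $\sqrt2\,D$ of each of $P^{\alpha,\beta},P^{\alpha',\beta'}$;*

*(iii) $|V(\alpha,\beta)+V(\alpha',\beta')-V(\alpha,\beta')-V(\alpha',\beta)|\le D^2$.*

Parts (i) and (ii) are the cut-and-paste and Pythagorean lemmas of communication complexity (Bar-Yossef et al., 2004). Part (i) says that the distance from a model $\sigma$ to the unobservable $P^\tau$ equals the distance between two laws the ego can sample, $P^{\sigma^1,\tau^2}$ and $P^{\tau^1,\sigma^2}$.

**Proposition 1** (an exact class). *Suppose $\tau=\sigma_\theta$ at every history. In episode $e$ let the ego take a uniformly random seat and play a hypothesis drawn from the exact posterior $b_e$. Let $\bar\sigma_e$ be the pair that plays the $b_e$-mixture independently on each seat. Then*
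$$\mathbb E\sum_{e\le E}d(\bar\sigma_e,\tau)^2\le4\log(1/p_\theta).$$

Exactness away from self-play matters here. Let both seats choose a bit, with return 1 for a match, and then make one irrelevant binary move. The stranger always plays 0. Hypothesis $\sigma_1$ does the same, except that it plays 1 after a mismatch, so $\delta_1=0$. Hypothesis $\sigma_2$ plays a random bit and then 0. Under a uniform prior, the first episode is a mismatch with probability $1/4$, and the posterior then discards $\sigma_1$ for good. The ego's own mistake has destroyed the right answer.

### 3.2 COMPARING HYPOTHESES ON COMMON GROUND

A hypothesis should not be blamed for what happens after the ego departs from it. We therefore compare the played hypothesis $i$ with each challenger $j$ only for as long as the ego's actions are plausible under both.

**Definition 1** (the multiplier). Fix $i,j$. For a seat $k$ and a prefix $z$, put $x=\sigma_i^k(z)$, $y=\sigma_j^k(z)$ and

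$$\gamma_k(z)=\frac{2xy}{x+y},\qquad v_k(z)=\frac{y-x}{y+x},$$

both zero if $x=y=0$. If seat $k$ is about to act at $z$, let $\rho(z)=\sum_a\gamma_k(za)/\gamma_k(z)$, with $0/0=0$. For complete trajectories let $\rho=0$. Let $\Lambda_k(z)$ be the product of $\rho$ over the proper prefixes of $z$ at which seat $k$ acts. Let $\mathcal Z_k$ consist of the prefixes at which seat $k$ acts and the complete trajectories. If the ego played $\sigma_i^k$, the stranger held the other seat $l$, and the trajectory was $Z$, set

$$F(j,i)=1+\frac1{16}\sum_{z\in\mathcal Z_k,\ z\preceq Z}\Lambda_k(z)\,\big(1-\rho(z)^2\big)\,\big(1+v_k(z)\big)\,v_l(z).\tag{2}$$

For deterministic hypotheses only one term can be nonzero. It sits at the first point where $i$ and $j$ would have the ego act differently, or at the end if there is none. It records which of the two explains the stranger's actions up to that point. In general, computing (2) takes one pass over the episode and no knowledge of the environment.

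**Lemma 2** (the comparison is fair and informative). *Let the seat be uniformly random. For every stranger and all $i,j$, we have $F(j,i)\in[\frac34,\frac54]$ and*

$$\text{(i)}\ \ \mathbb E F(j,i)+\mathbb E F(i,j)=2,\qquad\qquad\text{(ii)}\ \ \mathbb E\,\frac1{F(j,i)}\le\exp\!\Big(3\delta_j^2-\frac{\delta_i^2}{768}\Big).$$

The two expectations in (i) refer to different ego policies. The identity holds because both policies can simulate the same stopped experiment, with importance weights at most 4. Part (ii) says that a good challenger gains on a bad incumbent, whatever the stranger does away from self-play.

**Algorithm 1** (test-time role reversal).

1. **Observe.** Start from $w_1=p$. In episode $e=1,\dots,E$, draw $i_e\sim w_e$, play $\sigma_{i_e}$ on a uniformly random seat, and set $w_{e+1}(j)\propto w_e(j)F(j,i_e)$ for every $j$.
2. **Adapt.** Let $\sigma=\sigma_{i_e}$ for a uniformly random $e\le E$. In the simulator, find $\pi$ within $\varepsilon$ of the maximum of
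$$J(\pi)=V(\pi,\sigma^2)-2\,\mathrm{KL}\big(P^{\pi,\sigma^2}\,\|\,P^\sigma\big).\tag{3}$$
3. **Deploy** $\pi$.

**Theorem 1** (self-play can be learned without being seen). *For every game, class and stranger, and every index $\theta$,*

$$\mathbb E\sum_{e\le E}d(\sigma_{i_e},\tau)^2\le768\,\big(3E\delta_\theta^2+\log(1/p_\theta)\big).$$

With $n$ hypotheses and a uniform prior, the model $\sigma$ has expected squared error $O(\delta^2+\log(n)/E)$. Up to constants, this is the guarantee that Rohatgi et al. (2025) obtain from $E$ independent demonstrations. Here there are no demonstrations.

*Remark 1 (scope).* Since only $\delta_\theta$ enters, an infinite class can be replaced by a net in the self-play distance. Under a description-length prior, a stranger whose self-play is generated by a $K$-bit program costs $O(K)$ in total. Further teammates with fixed policies can be absorbed into $c$. The stranger may also change between episodes in response to past ones: the proof then gives the same bound with $\tau_e$ on the left and $\sum_e\mathbb E\,d(\sigma_\theta,\tau_e)^2$ in place of $E\delta_\theta^2$.

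### 3.3 FROM THE MODEL TO THE POLICY

By Lemma 1(ii), simply deploying $\sigma^1$ has shortfall at most $\sqrt2\,d(\sigma,\tau)$. The familiar KL-anchored objective (3) (Jacob et al., 2022) does better.

**Lemma 3** (the anchored response). *For any pairs $\sigma,\tau$, an $\varepsilon$-maximiser of (3) has $\mathrm{Sh}(\pi)\le22\,d(\sigma,\tau)^2+\varepsilon$.*

**Theorem 2** (the minimax rate of few-shot coordination). *(i) For every game, class and stranger, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Sh}(\pi)\le16896\,\inf_\theta\Big(3\delta_\theta^2+\frac{\log(1/p_\theta)}E\Big)+\varepsilon .$$

*(ii) For all $n,E\ge1$ and $\delta_0\in[0,1]$, there are a game and a class of at most $n$ hypotheses such that every learner, against some stranger with $\delta\le\delta_0$, has*

$$\mathbb E\,\mathrm{Sh}(\pi)\ge\tfrac18\min\Big\{1,\ \max\Big(\delta_0^2,\ \frac{\lfloor\log_2n\rfloor}E\Big)\Big\}.$$

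The minimax shortfall is thus $\Theta(\min\{1,\delta^2+\log(n)/E\})$. The upper bound has no conflict term, no coverage coefficient and no condition that evidence was collected. For an exact class, Proposition 1 and Lemma 3 give the smaller constant in $\mathbb E\,\mathrm{Sh}(\pi)\le88\log(1/p_\theta)/E+\varepsilon$.

## 4 WHAT THE GUARANTEE REQUIRES

**RQ1: Is the simulator needed, and what does observing cost?** The observed returns can take over most of the simulator's job. Let $\bar V_j=\frac12[V(\sigma_j^1,\tau^2)+V(\tau^1,\sigma_j^2)]$. Run only the observation phase, with $F$ replaced by

$$F'(j,i)=\tfrac12F(j,i)+\tfrac12\big(1+\lambda R(Z)\,v_k(Z)\big),\qquad\lambda=1/6144,$$

where $k$ is the ego's seat.

**Theorem 3** (total loss without a simulator). *For every $E$ and $\theta$, the returns $R_1,R_2,\dots$ of this learner satisfy*

$$\mathbb E\sum_{e\le E}(\bar V_\theta-R_e)\le24576\,\big(2E\delta_\theta^2+\log(1/p_\theta)\big).$$

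By Lemma 1(ii), $|\bar V_\theta-V(\tau^1,\tau^2)|\le\sqrt2\,\delta_\theta$. So if one of $n$ hypotheses reproduces the stranger's self-play, the ego's expected total return stays within $O(\log n)$ of self-play, or above it, forever. This holds in an unknown environment and with no planning.

**RQ2: Can the access be weakened, or the benchmark raised?** Each change costs an exponential factor.

**Proposition 2** (three obstructions). *In each case below there are a known game and a class of $n$ hypotheses such that every learner suffers the stated loss against some stranger in the class.*

*(i) If the ego is confined to seat 1, then $\mathbb E\,\mathrm{Sh}(\pi)\ge1-(E+1)/n$.*

*(ii) The same bound holds if it has both seats but sees only its own history and the return.*

*(iii) Under (A1)–(A3), for any $\xi\in(0,1]$, the expected regret against a best response is at least $\xi\,(1-(E+1)/n)$, for a stranger with $\xi(\tau)=\xi$.*

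With few episodes, then, a learner can be sure of what the stranger achieves with itself and essentially nothing more.

**RQ3: How often must the observation policy change?** Say that a learner uses $r$ *batches* if it fixes the seats and policies of a whole batch before seeing any episode in it. The observation phase of TTBR has $r=1$.

**Theorem 4** (batches). *Let $n\ge2$ and $r\ge1$. (i) For every game and class of $n$ hypotheses, an $r$-batch learner achieves, against every stranger and with probability at least $9/10$,*

$$\mathrm{Sh}(\pi)=O\Big(\delta^2+\frac{r\,n^{1/r}\log n}{E}\Big).$$

*(ii) There are a known game and a class of at most $n$ hypotheses such that every $r$-batch learner, against some stranger in the class, has $\mathrm{Sh}(\pi)\ge\frac1{64}\min\{1,n^{1/r}/E\}$ with probability at least $1/7$.*

No fixed set of observation policies improves on order $n$ in the worst case, even on both seats. Logarithmically many batches reach the adaptive rate up to one logarithm.

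## 5 LIMITATIONS AND CONCLUSION

The benchmark is useful only if the stranger plays well with itself. The method also does not apply to a specialist that occupies a single seat, as the passive cooks in the TTBR experiments do. Proposition 2 shows that neither restriction can be removed in general. The constants in Theorems 1–3 are large and unoptimised, and we report no experiments. Each update takes time linear in the size of the class, and we do not bound the cost of optimising (3).

Within these limits, the worst-case cost of joining a stranger is settled up to constants. It is linear in the number of hypotheses from one seat and logarithmic from two. The hypotheses need only describe how the stranger plays with itself.

## REFERENCES

A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.

S. Albrecht, J. Crandall, S. Ramamoorthy. Belief and truth in hypothesised behaviours. *Artificial Intelligence*, 2016.

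D. Angluin, T. Dohrn. The power of random counterexamples. *ALT*, 2017.

Anonymous. Test-time policy improvement for coordination with unseen partners. Submitted to *ICLR*, 2027.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

M. Carpenter, M. Tomasello, T. Striano. Role reversal imitation and language in typically developing infants and children with autism. *Infancy*, 2005.

N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

K. Dzhaparidze, E. Valkeila. On the Hellinger type distances for filtered experiments. *Probability Theory and Related Fields*, 1990.

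M. Feldman, A. Kalai, M. Tennenholtz. Playing games without observing payoffs. *ICS*, 2010.

D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

O. Goldreich, B. Juba, M. Sudan. A theory of goal-oriented communication. *JACM*, 2012.

A. P. Jacob et al. Modeling strong and human-like gameplay with KL-regularized search. *ICML*, 2022.

D. Lee, H. Gil, S. Kang. The price of noise in online imitation learning. arXiv:2612.38141, 2026.

Q. Liu, C. Szepesvári, C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315, 2022.

R. Loftin, S. Bandyopadhyay, M. M. Çelikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419, 2024.

C. Lovering, E. Pavlick. Self-play for data efficient language acquisition. arXiv preprint, 2020.

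M. Naor, G. Rothblum. Learning to impersonate. *ICML*, 2006.

H. Nekoei, X. Zhao, J. Rajendran, M. Liu, S. Chandar. Towards few-shot coordination: Revisiting ad-hoc teamplay challenge in the game of Hanabi. *CoLLAs*, 2023.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

P. Stone, G. Kaminka, S. Kraus, J. Rosenschein. Ad hoc autonomous agent teams: Collaboration without pre-coordination. *AAAI*, 2010.

A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.

L. Viano et al. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.

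Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

## A RELATED WORK

**Learning from recorded teams.** Loftin et al. (2024) also aim to cooperate with a population as well as its members cooperate with one another. They learn from games between members, with a bound exponential in the number of imitated steps. Naor & Rothblum (2006) bound the time an eavesdropper needs to impersonate a party by the entropy of its secret. Foster et al. (2024) give horizon-free rates from demonstrations, and Rohatgi et al. (2025) extend them to misspecified classes. All of these observe the interaction that is to be imitated.

**Interactive imitation.** In Ross et al. (2011), and in interactive multi-agent imitation (Viano et al., 2026), the learner can query experts at the states it visits. The closest technique is that of Lee et al. (2026). They play a draw from their weights and obtain a horizon-free $\log(n)/E$ rate for an in-class expert who labels every decision. Their analysis uses harmonic means of reach probabilities with stopping, an idea they trace to Dzhaparidze & Valkeila (1990) and which we also use. In our setting the ego's decisions are never labelled, and the class may be arbitrarily wrong wherever the ego's mistakes lead. To handle this, the harmonic mean enters the update itself, where it makes the comparison exactly antisymmetric.

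**Other ingredients.** Playing a distribution against itself in a symmetric comparison underlies learning from random counterexamples (Angluin & Dohrn, 2017; Braverman et al., 2026). The contrast $(y-x)/(y+x)$ is the robust test statistic of Suresh (2021), a relative of those of Baraud et al. (2017). The linear weight update is that of Cesa-Bianchi et al. (2007). KL regularisation is known to speed up statistical rates in games (Zhang et al., 2026), and Lemma 3 supplies the form we need. Trade-offs of type $n^{1/r}$ are familiar from limited adaptivity (Agarwal et al., 2019).

**Role reversal.** The term comes from developmental psychology (Carpenter et al., 2005). Lovering & Pavlick (2020) study transfer between speaker and listener empirically. Feldman et al. (2010) copy an opponent in symmetric zero-sum matrix games. We know of no earlier sample-complexity guarantee for role reversal in general sequential games.

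## B PROOFS

We use one elementary inequality twice. For distributions $P,Q$ and a function $\phi<1$,

$$\mathbb E_P\,\phi\le\mathbb E_Q\frac{\phi}{1-\phi}+d(P,Q)^2.\tag{4}$$

Indeed, the right side minus the left is $\sum\big((1-\phi)\sqrt P-\sqrt Q\big)^2/(1-\phi)$.

**Proof of Lemma 1.** Let $f,f',g,g'$ be the square roots of $P^{\alpha,\beta},P^{\alpha',\beta'},P^{\alpha,\beta'},P^{\alpha',\beta}$. By (1), $ff'=gg'$ pointwise. Since $d(P,Q)^2=2-2\sum\sqrt{PQ}$, this gives (i).

Next, $fg'+gf'=c\sqrt{\alpha\alpha'}(\beta+\beta')\ge2ff'$. Summing gives $\|f-g'\|^2+\|g-f'\|^2\le2D^2$. Exchanging the seats bounds the other two distances, which proves (ii).

Finally, $f^2+f'^2-g^2-g'^2=(f-f')^2-(g-g')^2$. Both $\sum R(f-f')^2$ and $\sum R(g-g')^2$ lie in $[0,D^2]$, which proves (iii). □

**Proof of Proposition 1.** By perfect recall, the mixture on seat $k$ is a policy with $\bar\sigma_e^k(z)=\sum_ib_e(i)\sigma_i^k(z)$. If the ego takes seat 1, the trajectory has law $P^{\bar\sigma_e^1,\tau^2}$ and $b_{e+1}(\theta)/b_e(\theta)=\tau^2(Z)/\bar\sigma_e^2(Z)$. Seat 2 is symmetric. So, given the past,

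$$\mathbb E\log\frac{b_{e+1}(\theta)}{b_e(\theta)}=\tfrac12\mathrm{KL}(P^{\bar\sigma_e^1,\tau^2}\|P^{\bar\sigma_e})+\tfrac12\mathrm{KL}(P^{\tau^1,\bar\sigma_e^2}\|P^{\bar\sigma_e})\ge\tfrac14\,d(P^{\bar\sigma_e^1,\tau^2},P^{\tau^1,\bar\sigma_e^2})^2,$$

by $d^2\le\mathrm{KL}$ and the triangle inequality. By Lemma 1(i), the last distance is $d(\bar\sigma_e,\tau)$. Sum over $e$ and use $b_{E+1}(\theta)\le1$. □

**Proof of Lemma 2.** The harmonic mean is concave and homogeneous, hence superadditive, so $\rho\in[0,1]$. Define a policy $m_k$ by $m_k(a\mid z)=\gamma_k(za)/(\rho(z)\gamma_k(z))$ when $\rho(z)>0$, and uniformly otherwise. Induction along a trajectory gives

$$\gamma_k(z)=m_k(z)\,\Lambda_k(z).\tag{5}$$

Let $k$ be the ego's seat and $l$ the other. In superscripts we list seat $k$ first.

*Step 1: a common experiment.* For a policy $\beta$ of seat $l$, define

$$Q^\beta(z)=c(z)\,\beta(z)\,\gamma_k(z)\,\Lambda_k(z)\,\big(1-\rho(z)^2\big),\qquad z\in\mathcal Z_k.$$

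By (5), this equals $P^{m_k,\beta}(z)\Lambda_k(z)^2(1-\rho(z)^2)$. It is the law of the stopping point when $m_k$ plays with $\beta$ and play is stopped with probability $1-\rho^2$ at each point of $\mathcal Z_k$. So $Q^\beta$ is a probability distribution. It is unchanged when $i$ and $j$ are exchanged.

Put $\kappa(z)=\Lambda_k(z)(1-\rho(z))$. Along any complete trajectory these numbers telescope to 1 over $\mathcal Z_k$. They therefore define a Markov kernel from trajectories to prefixes, which sends $P^{\alpha,\beta}$ to the law $z\mapsto\kappa(z)P^{\alpha,\beta}(z)$. For $h\in\{i,j\}$ let $W_h=(1+\rho)\gamma_k/\sigma_h^k$, with $0/0=0$. Since $\gamma_k\le2\sigma_h^k$,

$$Q^\beta(z)=W_h(z)\,\kappa(z)\,P^{\sigma_h^k,\beta}(z),\qquad0\le W_h\le4.\tag{6}$$

Write $Q_*,Q_i,Q_j$ for $Q^\beta$ with $\beta=\tau^l,\sigma_i^l,\sigma_j^l$. By (6) with $h=j$, data processing, and Lemma 1(ii),

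$$d(Q_*,Q_j)^2\le4\,d(P^{\sigma_j^k,\tau^l},P^{\sigma_j})^2\le8\delta_j^2.\tag{7}$$

*Step 2: fairness.* On a trajectory played by $\sigma_i^k$ we have $\gamma_k/\sigma_i^k=1+v_k$. So (2) reads

$$F(j,i)-1=\sum_{z\in\mathcal Z_k,\ z\preceq Z}\kappa(z)\,\frac{W_i(z)}4\cdot\frac{v_l(z)}4.\tag{8}$$

The coefficients $\kappa W_i/4$ are nonnegative and sum to at most 1. Hence $|F-1|\le1/4$. By (6), $\mathbb E[F(j,i)\mid k]=1+\frac1{16}\mathbb E_{Q_*}v_l$. Exchanging $i$ and $j$ fixes $Q_*$ and negates $v_l$, which proves (i).

*Step 3: robustness.* Let $\bar Q=(Q_i+Q_j)/2$, $v=v_l$ and $\Delta_k=\mathbb E_{\bar Q}v^2$. Then $Q_j=(1+v)\bar Q$, so $\mathbb E_{\bar Q}v=0$. The function $x\mapsto1/(1+x)-1$ is convex and vanishes at 0. Jensen's inequality in (8), followed by (6), gives

$$\mathbb E\Big[\frac1{F(j,i)}\,\Big|\,k\Big]-1\le\frac14\,\mathbb E_{Q_*}\phi,\qquad\phi=\frac{-v}{4+v}.$$

Here $\phi/(1-\phi)=-v/(4+2v)$, and

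$$\mathbb E_{Q_j}\frac v{4+2v}=\mathbb E_{\bar Q}\frac{(1+v)v}{4+2v}=\frac14\,\mathbb E_{\bar Q}\Big[v+\frac{v^2}{2+v}\Big]\ge\frac{\Delta_k}{12}.$$

By (4) and (7),

$$\mathbb E\Big[\frac1{F(j,i)}\,\Big|\,k\Big]\le1-\frac{\Delta_k}{48}+2\delta_j^2.\tag{9}$$

*Step 4: one of the seats sees the difference.* Let $\mathbb E_m$ denote expectation when $m_1$ plays with $m_2$. We have $\bar Q(1-v^2)=c\,\gamma_l\gamma_k\Lambda_k(1-\rho^2)$, so by (5),

$$1-\Delta_k=\mathbb E_m\sum_{z\in\mathcal Z_k,\ z\preceq Z}\Lambda_l\Lambda_k^2\,(1-\rho^2).$$

Along a trajectory, the product $\Lambda_l\Lambda_k^2$ starts at 1. It is multiplied by $\rho^2$ at each move of seat $k$ and by $\rho$ at each move of seat $l$. Regard it as falling to 0 at the end. Its decrements sum to 1, and the display contains all of them except those at moves of seat $l$. Therefore

$$\Delta_k=\mathbb E_m\sum_{z\preceq Z:\ l\text{ acts}}\Lambda_l\Lambda_k^2(1-\rho)\ \ge\ \frac12\,\mathbb E_m\sum_{z\preceq Z:\ l\text{ acts}}(\Lambda_1\Lambda_2)^2(1-\rho^2).$$

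Add the two choices of $k$. The sum now runs over all decisions and telescopes:

$$\Delta_1+\Delta_2\ge\tfrac12\,\mathbb E_m\big[1-\Lambda_1(Z)^2\Lambda_2(Z)^2\big]\ge\tfrac12\,\mathbb E_m\big[1-\Lambda_1(Z)\Lambda_2(Z)\big]=\tfrac12\Big(1-\sum_Zc\,\gamma_1\gamma_2\Big).$$

Harmonic means are at most geometric means, so $c\,\gamma_1\gamma_2\le\sqrt{P^{\sigma_i}P^{\sigma_j}}$. Hence $\Delta_1+\Delta_2\ge d(\sigma_i,\sigma_j)^2/4$.

Averaging (9) over $k$ now gives $\mathbb E[1/F(j,i)]\le1-d(\sigma_i,\sigma_j)^2/384+2\delta_j^2$. The triangle inequality gives $d(\sigma_i,\sigma_j)^2\ge\delta_i^2/2-\delta_j^2$. Together with $1+x\le\exp x$, this proves (ii). □

**Proof of Theorem 1.** Condition on the past, and let $N_e=\sum_jw_e(j)F(j,i_e)$ be the normaliser. By Lemma 2(i),

$$\mathbb EN_e=\sum_{i,j}w_e(i)w_e(j)\,\mathbb EF(j,i)=1,$$

so $\mathbb E\log N_e\le0$. By Jensen's inequality and Lemma 2(ii),

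$$\mathbb E\log F(\theta,i)\ge\delta_i^2/768-3\delta_\theta^2\quad\text{for every }i.\tag{10}$$

Hence $\mathbb E\log[w_{e+1}(\theta)/w_e(\theta)]\ge\mathbb E\,\delta_{i_e}^2/768-3\delta_\theta^2$. Sum over $e$ and use $w_{E+1}(\theta)\le1$. □

**Proof of Lemma 3.** We first show that every seat-1 policy $\alpha$ satisfies

$$V(\alpha,\sigma^2)\le\max J+10\,d(P^{\alpha,\sigma^2},P^\sigma)^2.\tag{11}$$

With $\sigma^2$ fixed, seat 1 faces a decision process on its private histories $h_1,\dots,h_{T+1}$. By (1), neither its transition laws nor $u(h_{T+1})=\mathbb E[R\mid h_{T+1}]$ depend on seat 1's policy. Define backwards

$$q(h_t,a)=\mathbb E[u(h_{t+1})\mid h_t,a],\qquad u(h_t)=2\log\sum_a\sigma^1(a\mid h_t)\exp\big(q(h_t,a)/2\big).$$

All these values lie in $[0,1]$. Let $X_t=\prod_{s\le t}\exp\big((q(h_s,a_s)-u(h_s))/2\big)$, with $X_0=1$. Under $\sigma^1$, $X_t$ is a martingale. Under every policy, $u(h_{t+1})-2\log X_t$ is a martingale. The policy $\pi^*(a\mid h)=\sigma^1(a\mid h)\exp((q(h,a)-u(h))/2)$ has likelihood ratio $X_T$ against $\sigma^1$. So $J(\pi^*)=\mathbb E\,u(h_1)$.

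Let $S$ be the first $t$ with $X_t\ge5$, or $T$ if there is none. Then $X_S\le5\exp(1/2)<16$, and $u(h_{T+1})\le u(h_{S+1})+\mathbf 1\{X_S\ge5\}$. Optional stopping under $\alpha$ gives

$$V(\alpha,\sigma^2)\le J(\pi^*)+\mathbb E_\alpha\big[2\log X_S+\mathbf 1\{X_S\ge5\}\big].$$

The function $\psi(x)=5\frac{x-1}{x+4}-\log x$ has derivative $\frac{(x-1)(16-x)}{x(x+4)^2}$, with $\psi(1)=0$ and $\psi(5)>1/2$. So the bracket is at most $10\phi$, where $\phi=(X_S-1)/(X_S+4)$. Since $\phi/(1-\phi)=(X_S-1)/5$ has mean zero under $P^\sigma$, (4) yields (11).

Now put $D=d(\sigma,\tau)$ and $B=d(P^{\pi,\sigma^2},P^\sigma)$. By (11) and Lemma 1(ii), $V(\tau^1,\sigma^2)\le\max J+20D^2$. Since $d^2\le\mathrm{KL}$, we also have $V(\pi,\sigma^2)\ge\max J-\varepsilon+2B^2$. Lemma 1(iii), applied to the pairs $\tau$ and $(\pi,\sigma^2)$, gives

$$\mathrm{Sh}(\pi)\le V(\tau^1,\sigma^2)-V(\pi,\sigma^2)+(D+B)^2\le20D^2+\varepsilon-2B^2+2D^2+2B^2=22D^2+\varepsilon.\qquad\square$$

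**Proof of Theorem 2.** Part (i) combines Theorem 1 and Lemma 3.

For (ii), chance shows both seats one of $D$ contexts, each with probability $q\le1/(2E)$. Both then choose a bit, and the return is 1 if the bits match. With the remaining probability nothing is chosen and the return is 1. The stranger $x\in\{0,1\}^D$ plays $x_s$ in context $s$ on either seat, so its self-play return is 1.

Draw $x$ uniformly. A given context goes unseen with probability $(1-q)^E\ge1/2$, and its bit is then independent of the data. So the mean shortfall is at least $Dq/4$.

For the logarithmic term, take $q=1/(2E)$ and $D=\min(\lfloor\log_2n\rfloor,2E)$, and put all strangers in the class. For the other term, take $D=2E$ and $q=\delta_0^2/(4E)$, and let the class contain only $x=0$. Every stranger then has $\delta^2\le2Dq=\delta_0^2$. □

**Proof of Theorem 3.** Fix $i,j$ and the ego's seat $k$. Write $x=\sigma_i^k(Z)$, $y=\sigma_j^k(Z)$, and let $V_h$ be the expected return of $\sigma_h^k$ with $\tau^l$. By Lemma 1(ii) and the triangle inequality through $P^\tau$,

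$$\chi:=\sum_Zc\,\tau^l\,\frac{(y-x)^2}{x+y}\le2\,d(P^{\sigma_i^k,\tau^l},P^{\sigma_j^k,\tau^l})^2\le8(\delta_i^2+\delta_j^2).$$

Since $2xv_k=(y-x)-(y-x)^2/(x+y)$, when the ego plays $\sigma_i^k$ we have

$$V_j-V_i-\chi\le2\,\mathbb E[Rv_k]\le V_j-V_i,\qquad\mathbb E[(Rv_k)^2]\le\chi.$$

The upper bound on the mean and Lemma 2(i) give $\mathbb EF'(j,i)+\mathbb EF'(i,j)\le2$. So the normaliser again has $\mathbb E\log N_e\le0$.

Next use concavity of the logarithm, (10), the bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $\lambda/2+\lambda^2\le\lambda$. Averaging over the seat,

$$\mathbb E\log F'(\theta,i)\ge\frac12\Big[\frac{\delta_i^2}{768}-3\delta_\theta^2+\frac\lambda2(\bar V_\theta-\bar V_i)-8\lambda(\delta_i^2+\delta_\theta^2)\Big]\ge\frac\lambda4(\bar V_\theta-\bar V_i)-2\delta_\theta^2,$$

because $8\lambda=1/768$. Telescope $\log w_e(\theta)$ as in Theorem 1, and note that $\mathbb ER_e=\mathbb E\bar V_{i_e}$. □

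**Proof of Proposition 2.** Draw $x\in\{1,\dots,n\}$ uniformly. In each game below, an episode reveals at most whether one guess equals $x$. So the deployed policy names $x$ with probability at most $(E+1)/n$.

(i) Seat 1 announces a number. Seat 2 then cooks, for return 1, or waits, for return 0. Stranger $x$ announces $x$ on seat 1 and cooks on seat 2 exactly when it hears $x$.

(ii) Both seats privately choose a number, and the return is 1 if they agree. Stranger $x$ chooses $x$.

(iii) Add to the game in (i) a safe action for seat 1, which ends the episode with return $1-\xi$. Let every stranger take it on seat 1. Then episodes with the ego on seat 2 reveal nothing. A best response earns 1, while the learner earns at most $1-\xi+\xi(E+1)/n$ on average. □

**Proof of Theorem 4.** (i) Let $K=\lceil2(20n)^{1/r}\rceil$, $L=\log(40n^2)$ and $m=\lfloor E/(rK)\rfloor$. The claim is trivial if $m=0$. To *test* $i$, play $\sigma_i$ for $m$ episodes on random seats, and let $M(j,i)$ be the sum of $\log F(j,i)$ over them.

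Start from $S_1=\{1,\dots,n\}$. In batch $b$, if $S_b$ is nonempty, draw $K$ pivots independently and uniformly from it and test them, reusing any earlier test. Let $S_{b+1}$ keep those $j\in S_b$ with $M(j,i)>L$ for all these pivots. At the end, choose the tested $\hat\imath$ that minimises $\max_jM(j,\hat\imath)$, and maximise (3) for $\sigma_{\hat\imath}$.

For the analysis, draw the tests of all $n$ hypotheses in advance. Let $g(j,i)=\mathbb EF(j,i)-1$. By Lemma 2, $g$ is antisymmetric and $\mathbb EF(i,j)\ge\exp(-3\delta_i^2)$, so $g(j,i)\le3\delta_i^2$. Apply Markov's inequality to $\exp(\pm M)$ and take a union bound. With probability at least $19/20$, for all $i,j$,

$$m\big(\delta_i^2/768-3\delta_j^2\big)-L\le M(j,i)\le m\,g(j,i)+L.\tag{12}$$

Condition on a table $M$ satisfying (12). Let $f_j$ be the fraction of $i\in S_b$ with $g(j,i)>0$. Then $j$ survives batch $b$ with probability at most $f_j^K$. For $A=\{j\in S_b:f_j\ge t\}$, count the ordered pairs in $A^2$ with $g\le0$. There are at least $|A|^2/2$ by antisymmetry, and at most $|A|(1-t)|S_b|$. Thus $|A|\le2(1-t)|S_b|$, and

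$$\mathbb E\big[|S_{b+1}|\ \big|\ S_b\big]\le|S_b|\int_0^1Kt^{K-1}\,2(1-t)\,dt=\frac{2|S_b|}{K+1}.$$

So $S_{r+1}$ is empty with probability at least $19/20$. In that case some pivot $i$ removed the best hypothesis $\theta$, and (12) gives $\delta_i^2\le768(3\delta^2+2L/m)$. Also $M(\theta,\hat\imath)\le\max_jM(j,i)\le3m\delta_i^2+L$. A second use of (12) gives

$$\delta_{\hat\imath}^2\le768\,(3\delta^2+3\delta_i^2+2L/m)=O(\delta^2+L/m).$$

Lemma 3 completes the proof of (i).

(ii) Let $N=\lfloor(n/2)^{1/r}\rfloor\ge n^{1/r}/4$ and $q=\min\{1,N/(2E)\}$. With probability $1-q$ the episode ends at once with return 1. Otherwise the two seats simultaneously name a number in $\{1,\dots,N\}$ at each of $r$ steps, and then a bit. The first mismatch ends the episode with return 0, and matching throughout gives 1. The stranger $x\in\{1,\dots,N\}^r\times\{0,1\}$ names $x_1,\dots,x_{r+1}$ on either seat. Draw $x$ uniformly.

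Call an episode of batch $b$ *lucky* if the ego matches steps $1,\dots,b$. Whether it is lucky, and what it reveals if it is not, depend on $x$ only through $x_1,\dots,x_b$. So, given no lucky episode in earlier batches, $x_b$ is uniform and independent of the policies fixed for batch $b$. Each episode of that batch is then lucky with probability at most $q/N$. Hence a lucky episode occurs with probability at most $Eq/N\le1/2$.

Without one, the last bit is independent of the data, and the mean shortfall is at least $q/2$. Overall the shortfall lies in $[0,q]$ and has mean at least $q/4$. It is therefore at least $q/8$ with probability at least $1/7$. This holds on average over $x$, and so for some $x$. □
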